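# The Cost of Learning a Draw with Local Rules in Terminal Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a learning rule *local* if every position of the learner has an automaton of its own, which is updated only after plays that visit this position and is told only their result. Suppose that the learner has $n$ positions with two moves each, and that the opponent sees the learner's current strategy. We prove that the best randomized local rule for learning a *draw* loses $n^{(1+o(1))n}$ plays in expectation in the worst case, whereas learning to *win* costs $\Theta(2^n)$ plays. The lower bound holds on a known graph with $9n$ edges, even with unlimited memory and shared randomness. A deterministic local rule needs $\Omega(n^2)$ bits on this graph to learn a draw at all. On the other hand, we construct a deterministic local rule, using $n$ and a numbering of the positions, that learns a draw with polynomially many bits.

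## 1 Introduction

Böhme, Göring, Tuza and Unger [1] gave two ways of learning a winning strategy from repeated play. Their rule LNWP changes one move after a failure and needs only linearly many failures, but the positions have to cooperate in selecting that move. Their rule LNWT needs no cooperation: after a failure, every visited position turns to its next move. It can fail exponentially often.

For draws the two approaches behave differently. The analogue LLP of the first rule still works with linearly many losses and linear memory, while the analogue LLT of the second may lose forever. A randomized version of LLT converges almost surely (Ernst [3], as reported in [1]), but [1] gives no rate.

We ask how far rules of the second kind can be improved if each position may run an arbitrary automaton, with no messages and no global clock. Let the learner have $n$ positions with two moves each, and let the opponent see the learner's current strategy. For winning, a short argument shows that LNWT is already optimal among deterministic rules, with $2^n-1$ failures (Proposition 4.1). Our main result is that draws are strictly harder. Every local rule can be made to lose

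$$\left(\frac{cn}{\log^3 n}\right)^{n}$$

plays from a drawing position, with probability tending to 1 (Theorem 4.3). A lazy randomized version of LLT matches the exponent $n\log n$ (Theorem 4.4). The two lower bounds use almost the same game: a path for winning, and the same path closed into a cycle for drawing.

We also decide whether LLT can be repaired deterministically within this class. Linear memory never suffices (Theorem 4.6), but polynomial memory does (Theorem 4.8).

Learning with one automaton per state goes back to Michie's matchboxes [8]. Wheeler and Narendra [9] studied it for Markov chains, with access to global time. Hou [5] considers agents on a tree who see only the final cost, and proves a regret lower bound for a restricted class of policies. Duffy, Bordenave and Leith [2] prove an $\exp(O(n^2))$ upper bound for a related communication-free method in constraint satisfaction. We know of no earlier superexponential lower bound for all local rules.

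The scheduling problem of Section 3 is a many-sequence version of Winkler's compatibility problem (see Gács [4]). The factorial order of the answer was suggested by Erlang's loss formula (see [7]), which our proof does not use. The deterministic rule uses polynomials in the manner of Kautz and Singleton [6].

**Standard notation.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

## 2 Terminal games and local rules

We use the model of [1], for finite games. A *terminal game* is played on a directed graph of *positions*, and $N(x)$ is the set of successors of $x$. Positions without successors are *terminal*. Each other position belongs to one player, and a *strategy* of a player selects a successor at each of that player's positions.

A *play* follows the selected moves from an initial position until it reaches a terminal position or repeats a position. A repetition is a *draw*. At a terminal position, player $p$ *wins* if the position lies in a prescribed set $W_p$, and *loses* otherwise. A position is *winning* (resp., *drawing*) for $p$ if some strategy of $p$ wins (resp., does not lose) every play containing it.

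We need the following standard facts [1, Section 3].

**(F1)** The winning positions can be given ranks, the terminal ones being the elements of $W_p$, so that the following holds. At a winning position of $p$ some move, and at a winning position of another player every move, leads to a winning position of smaller rank.

**(F2)** The terminal drawing positions are the elements of $W_p$. At a drawing position of $p$ some move, and at a drawing position of another player every move, leads to a drawing position.

The learner $p$ has positions $x_1,\dots,x_n$, where $n\ge2$. The moves at $x_j$ are numbered $0,\dots,d_j-1$, and $d=\max d_j$. The game is *binary* if all $d_j=2$.

A *local rule* places an automaton, called a *box*, at each $x_j$, with the following properties.

**(L1)** The state of the box determines the move of $p$ at $x_j$.

**(L2)** After a play containing $x_j$, the new state is a possibly random function of the old state and of the result for $p$. After any other play the state is unchanged.

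**(L3)** The boxes may differ from each other and may depend on the whole graph, but not on the sets of winning terminals. They may have infinitely many states, and their initial states may be random and correlated.

Before each play the other players may see the past plays and the current strategy of $p$. They do not know future random choices.

Let $J$ be the set of indices $j$ such that $x_j$ is drawing. For $j\in J$ fix a move $r_j$ leading to a drawing position. We call $r_j$ *right* and the other moves at $x_j$ *wrong*. A play is *critical* if it contains a drawing position and $p$ loses it. By (F2),

**(F3)** in every critical play, $p$ makes a wrong move at some $x_j$ with $j\in J$.

Following [1], a deterministic rule is *D-effective* if the number of critical plays is bounded, whatever the winning terminals are and however the other players act.

## 3 Two games and a scheduling problem

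For $r\in\{0,1\}^n$, the game $\mathcal C_n(r)$ has two players $p$ and $q$. Its moves are

$$N(v_0)=\{v_1,\dots,v_n\},\qquad N(v_j)=\{x_j,v_{j+1}\},$$
$$N(x_j)=\{y_j^0,y_j^1\},\qquad N(y_j^a)=\{e_j^a,v_{j+1}\},$$

for $j\in[n]$ and $a\in\{0,1\}$, where $v_{n+1}=v_1$. The $e_j^a$ are terminal, the $x_j$ belong to $p$, and the other positions belong to $q$. We put $W_p=\{e_j^{r_j}\mid j\in[n]\}$.

The graph has $9n$ edges and does not depend on $r$. The right move at $x_j$ is $r_j$, and $v_0$ is a drawing position for $p$.

The game $\mathcal P_n(r)$ is obtained by deleting $v_0$ and making $v_{n+1}$ a new terminal position in $W_p$. In this game $v_1$ is a winning position for $p$.

**Proposition 3.1** *Let $S\subseteq[n]$ contain an index $j$ at which the current move of $p$ is wrong. Then $q$ can force a play of $\mathcal C_n(r)$ from $v_0$ that is lost by $p$ and contains $x_i$ exactly for $i\in S$.*

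**Proof.** Player $q$ enters the cycle at $v_{j+1}$, moves from $v_i$ to $x_i$ exactly when $i\in S$, and leaves the cycle only after $x_j$. □

Fix all random choices of the boxes in advance. Let $w_j$ be the infinite binary word of moves that box $j$ shows if all its visits occur in lost plays. By (L3), the joint distribution of these words does not depend on $r$.

Imagine a pointer on each word. In a *step*, $q$ advances a set of pointers by one letter. The step is *legal* if at least one of these pointers stood on a wrong letter. By Proposition 3.1, a sequence of legal steps is a sequence of lost plays. All our schedules will use only $r$, the coins of $q$, and letters that the pointers have already reached.

We build schedules from *teams*. A team is a set of indices with a procedure for answering *calls*. At each call it advances some of its own pointers. The call *succeeds* if one of them stood on a wrong letter, and *fails* otherwise.

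The simplest team is a *chain*. At each call it goes through its members in a fixed order and advances them, stopping after the first one that stood on a wrong letter.

**Proposition 3.2** *Fix the words of a chain with $h$ members, and choose their right letters independently and uniformly. Then each call fails with probability $2^{-h}$. In particular, for some choice of right letters the first $2^h-1$ calls all succeed.*

**Proof.** The letter shown by a member at a given call is determined by the right letters of the preceding members. Given those, it is right with probability $1/2$. The last assertion follows from the union bound. □

## 4 Learning with local rules

### 4.1 Learning to win

In LNWT, each visited box passes to its cyclically next move whenever $p$ does not win. The following proposition refines the analysis and the example in [1, Section 4.2].

**Proposition 4.1**

*(a) Under LNWT, at most $\prod_j d_j-1$ plays contain a winning position and are not won.*

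*(b) For every local rule there are an $r$ and an opponent such that $p$ loses at least $(2^n-1)/2$ plays of $\mathcal P_n(r)$ from $v_1$ in expectation. For a deterministic rule the bound is $2^n-1$.*

**Proof.** (a) Number the winning positions of $p$ by non-decreasing rank, and fix a rank-decreasing move at each. Consider a play that contains a winning position and is not won. By (F1), each winning position of least rank in it belongs to $p$, and the fixed move is not used there. Charge the play to its winning position $x_j$ of least index, and let $a_j$ be the number of plays charged to $x_j$.

A non-won play using the fixed move at $x_j$ is charged to a smaller index. Since the moves at $x_j$ rotate, $a_j\le(d_j-1)(1+\sum_{i<j}a_i)$. Hence $1+\sum_{i\le j}a_i\le d_j(1+\sum_{i<j}a_i)$, and (a) follows.

(b) Let $q$ visit $x_1,x_2,\dots$ and exit after the first wrong move. This is a chain. For uniform $r$, the first $t$ plays are all lost with probability at least $1-t2^{-n}$. Summing over $t\le2^n$ gives the first bound. The second is Proposition 3.2. □

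### 4.2 A lower bound for draws

A chain gains a factor 2 per member. On the cycle we can gain almost a factor $n$ per member, because one wrong letter lets all other pointers pass a right letter in the same step. If the members take turns in supplying the wrong letter, each of them gets through its right letters quickly.

The difficulty is that the words are arbitrary and the opponent cannot look ahead. We handle this by starting each member at a random place, chosen on a random scale.

Let $g$ and $L\ge7$ be integers with $2^L(2L+1)\le g$, and put

$$m=2^L,\qquad R=L(L+1),\qquad M=2^{R+1},\qquad G=2^{g(L-6)}.$$

**Proposition 4.2** *Let $A=2^a$ for an integer $a\ge0$. There is a procedure for a team of $g$ members with the following properties, for arbitrary fixed words and independent uniform right letters.*

*(a) Before the first call it needs a preparation, in which each pointer is advanced at most $MA$ times.*

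*(b) The probability that more than $A/(2G)$ of its first $A$ calls fail is at most*
$$\delta=\frac{(2L+1)^2}{4g}+2g^22^{-g}.$$

**Proof.** *Preparation.* Let $\Lambda=\{a+1,\dots,a+R\}$. Independently for each member $j$, choose $k_j$ uniformly from $\Lambda$, and then $\sigma_j$ uniformly from $[2^{k_j-1}]$. Advance the pointer until it stands on the $\sigma_j$-th wrong letter, but at most $MA$ times. The member is *ready* if this letter has been reached.

*Timetables.* Each member has a sequence of *turns*, which are *active* or *idle*. All turns of an unready member are idle. The first turn of a ready member is active, and its active turns correspond to its successive wrong letters, beginning with the $\sigma_j$-th. If a wrong letter is followed by a run of exactly $\ell$ right letters, where $0\le\ell\le\infty$, then its active turn is followed by exactly $\lfloor\ell/m\rfloor$ idle turns. Thus the timetable of a member does not depend on the other members.

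*Answering calls.* The members take their turns in a fixed cyclic order.

- An active turn occupies one call, in which that member is advanced.
- An idle turn occupies no call.
- Before each turn of a member other than its first, the team inserts as few *padding* calls as are needed to have at least $m$ calls since the end of that member's previous turn.
- In every call, all ready members standing on right letters are advanced as well.

Consider the $i$-th turn of a member after an active one, the turns in between being idle. At least $im$ calls have passed. If $\ell<im$, the pointer has reached the next wrong letter, $\ell$ is known, and the turn is active. If $\ell\ge im$, at least $im$ right letters have been seen, and the turn is idle. So the procedure needs no look-ahead, and only padding calls can fail.

*Scores.* Let $u_j$ be the number of $k\in\Lambda$ such that $|k-k_j|\le L$ and the $2^{k_j}$-th wrong letter of $w_j$ precedes its $2^k$-th right letter. An occurrence that does not exist is regarded as lying at infinity. Clearly $0\le u_j\le2L+1$.

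There are $R(2L+1)-L(L+1)=2LR$ pairs $(k,k')\in\Lambda^2$ with $|k-k'|\le L$. For each of them, exactly one of the following holds: the $2^k$-th zero of $w_j$ precedes the $2^{k'}$-th one, or the reverse. In the first case the pair contributes to the score for $(r_j,k_j)=(1,k)$. In the second it contributes to the score for $(r_j,k_j)=(0,k')$. There are $2R$ equally likely choices of $(r_j,k_j)$, so $\mathbb E\,u_j=L$.

The scores are independent. By Chebyshev's inequality,

$$\sum_j u_j\ge g(L-1) \tag{1}$$

except with probability at most $(2L+1)^2/(4g)$. Fix values of all $r_j$ and $k_j$ that satisfy (1). Only the $\sigma_j$ remain random.

*Idle turns are rare.* We claim that, for each $\tau\le A+1$,

$$\Pr(\text{turn }\tau\text{ of member }j\text{ is idle})\le4\cdot2^{-u_j}. \tag{2}$$

We may assume $u_j\ge1$. The least $k$ counted by $u_j$ satisfies $k\le k_j+L+1-u_j$, and fewer than $2^k$ right letters precede the $2^{k_j}$-th wrong letter. Since $2^k+2^{k_j}\le MA$, the member is ready for every $\sigma_j$.

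Consider its timetable for $\sigma_j=1$. Fewer than $2^k/m\le2^{k_j+1-u_j}$ idle entries precede the $2^{k_j}$-th active entry. The timetable for any other $\sigma_j$ is the tail of this one that starts at the $\sigma_j$-th active entry. Hence different values of $\sigma_j$ put turn $\tau$ at different entries. If such an entry is idle, it precedes the $2^{k_j}$-th active entry, because $\sigma_j+A-1<2^{k_j}$. Dividing by the number $2^{k_j-1}$ of values of $\sigma_j$ gives (2).

*Padding is rare.* Between turns $\tau$ and $\tau+1$ of a member, every other member has exactly one turn. Its number is $\tau$ or $\tau+1$, as determined by the cyclic order. Padding is needed only if fewer than $m$ of these turns are active, so that at least $g-m$ are idle.

By (1), any $g-m$ members have total score at least $g(L-1)-m(2L+1)\ge g(L-2)$. For $\tau\le A$, independence and (2) therefore bound the probability of padding at this place by

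$$2^g\cdot4^g\cdot2^{-g(L-2)}=2^{-g}/G.$$

At least $\tau-1$ calls have been answered when a member finishes turn $\tau$. So only the $gA$ places with $\tau\le A$ can contribute to the first $A$ calls, and each contributes at most $m\le g$ padding calls. The expected number of failures among these calls is at most $g^2A2^{-g}/G$. Markov's inequality completes the proof. □

The preparation consists of steps that somebody else must make legal. We therefore use several teams, and prepare the later ones while the earlier ones are working.

**Theorem 4.3** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every local rule there are an $r\in\{0,1\}^n$ and an opponent such that, with probability $1-O(\log^6 n/n)$, player $p$ loses each of the first $\lfloor(cn/\log^3n)^n\rfloor$ plays of $\mathcal C_n(r)$ from the drawing position $v_0$.*

**Proof.** Let $g=\lfloor n/\log^2n\rfloor$, and let $L$ be the largest integer with $2^L(2L+1)\le g$. Then

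$$\log n-3\log\log n-O(1)\le L\le\log n.$$

Form one chain with $h=2\log G\le2n/\log n$ members, and $K=\lfloor(n-h)/g\rfloor$ further disjoint teams with $g$ members each. Team $i\in[K]$ follows Proposition 4.2 with $A=G^i$. Put $\lambda_0=0$ and $\lambda_i=MG^i$ for $i\ge1$.

Team $i$ carries out its preparation during steps $1,\dots,\lambda_i$. In a step $t$ with $\lambda_i<t\le\lambda_{i+1}$, where $0\le i\le K$, the opponent calls the chain. If that call fails, the opponent calls teams $i,i-1,\dots,1$ in this order until a call succeeds. The step advances the pointers named in these calls, together with those being prepared.

Fix the words and choose $r$ uniformly. Consider the following events.

(i) For each $i\in[K]$, at most $G^{i-1}/2$ of the first $G^i$ calls of team $i$ fail.

(ii) For each $i\in\{0,\dots,K\}$, at most $G^i/2$ of the first $\lambda_{i+1}$ calls of the chain fail.

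These events do not depend on when the calls are made, since a prepared team moves only when called. By Proposition 4.2, (i) is violated with probability at most $K\delta=O(\log^6n/n)$. By Proposition 3.2 and Markov's inequality, (ii) is violated with probability at most $2(K+1)M/G$, which is much smaller.

Assume (i) and (ii). Team $i$ receives at most $G^i/2$ calls directly after a failure of the chain. By downward induction on $i$, it receives at most $G^i/2$ calls after a failure of team $i+1$ (none if $i=K$). So it receives at most $G^i$ calls, and fails at most $G^{i-1}/2$ times. In particular, team 1 never fails. By (ii), the chain does not fail during the first $\lambda_1$ steps. Thus all $\lambda_{K+1}$ steps are legal, and

$$\log\lambda_{K+1}\ge Kg(L-6)\ge\Bigl(n-\frac{3n}{\log n}\Bigr)(L-6)\ge n\log n-3n\log\log n-O(n).$$

The probability bound holds for all fixed words. It therefore holds for random words and uniform $r$, and hence for some fixed $r$. □

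### 4.3 A matching randomized rule

**Lazy LLT algorithm.** After a lost play, each visited box independently keeps its move with probability $1-\frac1{2n}$, and otherwise draws a move uniformly at random. Nothing changes after a win or a draw.

**Theorem 4.4** *Under Lazy LLT, the expected number of critical plays is at most $4n(2d)^nn!$, for every initial strategy and all opponents.*

**Proof.** Let $\varepsilon=1/(2n)$, let $k$ be the number of indices in $J$ whose current move is right, and put $\varphi(k)=(2d)^kk!$. Only critical plays can change $k$.

By (F3), a critical play visits a box of $J$ showing a wrong move. With probability at least $(\varepsilon/d)(1-k\varepsilon)\ge\varepsilon/(2d)$, this box becomes right and no right box draws again, so that $k$ increases. The probability that $k$ decreases is at most $k\varepsilon$. Hence the conditional expected increase of $\varphi$ is at least

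$$\frac{\varepsilon}{2d}\bigl(\varphi(k+1)-\varphi(k)\bigr)-k\varepsilon\varphi(k)=\varepsilon\Bigl(1-\frac1{2d}\Bigr)\varphi(k)\ge\frac1{4n}.$$

Since $0<\varphi\le\varphi(n)$, the expected number of critical plays in any initial segment of the sequence is at most $4n\varphi(n)$. □

**Corollary 4.5** *For binary games in which $p$ has $n$ positions, the least worst-case expected number of critical plays attainable by a randomized local rule is $2^{\,n\log n+O(n\log\log n)}$.*

### 4.4 Deterministic rules

We first show that no deterministic local rule with linear memory avoids the failure of LLT.

**Theorem 4.6** *Let $n\ge3$ and $k=\lfloor n/3\rfloor$. In every deterministic local rule that is D-effective on the graph of $\mathcal C_n$, more than $n/3$ boxes have more than $2^k$ states. Thus the boxes need $\Omega(n^2)$ bits in total.*

**Proof.** Otherwise there are disjoint $k$-sets $S_1,S_2,S_3\subseteq[n]$ such that the boxes in $S_1\cup S_2$ have at most $2^k$ states each. Under repeated losses, each of these boxes enters a cycle of states. Fix a *home* state on that cycle. From any state of its orbit, the box gets home in at most $2^k-1$ updates.

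Regard the three sets as chains, with $S_1$ and $S_2$ starting at home and $S_3$ starting in its initial states. By Proposition 3.2, choose $r$ so that the first $2^k-1$ calls of each chain succeed.

While $S_3$ supplies $2^k-1$ legal steps, bring $S_1$ home. While $S_1$ supplies $2^k-1$ legal steps, bring $S_2$ home. From then on, $S_1$ and $S_2$ alternate in these roles. Player $p$ loses every play, a contradiction. □

We now construct a D-effective local rule. Each box only counts its lost visits. Some digits of the counter are read as guesses of the *whole* drawing strategy, and the other digits decide which guess to follow. A box that errs often moves quickly through its counter values, and so cannot avoid making the correct guess. Slow boxes can be steered to false guesses by the opponent, and a polynomial code limits the harm done by these.

Let $Q$ be the least prime with $Q\ge\max(4n^3,d)$. A *guess* is a polynomial $f(\xi)$ over $\mathbb F_Q$ of degree less than $n$. Its *advice* to box $j$ is its coefficient of $\xi^{j-1}$, read as an integer in $\{0,\dots,Q-1\}$ and reduced modulo $d_j$. Fix disjoint sets $Z_1,\dots,Z_{2n}\subseteq\mathbb F_Q$ of size $2n^2$.

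We arrange $H=2n+4n^4Q$ digits, numbered $1,\dots,H$, in $2n$ consecutive *stages*. Stage $s$ begins with one *guess digit*. It is followed by one *window* for each pair $(\alpha,\beta)\in Z_s\times\mathbb F_Q$. A window consists of $n$ consecutive *switch digits*.

Let $\mu_h=Q^n$ for a guess digit and $\mu_h=2n^2H$ for a switch digit, and define

$$b_H=1,\qquad b_{h-1}=2n^2\mu_hb_h.$$

*Digit $h$* of an integer $c\ge0$ is $\lfloor c/b_h\rfloor\bmod\mu_h$. We identify the values of a guess digit with the guesses, so that $c$ determines guesses $f_1,\dots,f_{2n}$.

The *owner* of window $(\alpha,\beta)$ of stage $s$ is the first of $f_1,\dots,f_s$ that takes the value $\beta$ at $\alpha$, if there is one. A switch digit is *on* if it equals 0 and its window has an owner.

**CG algorithm (Counter of Guesses).** Box $j$ keeps a counter $c_j$, initially 0, and increases it by one after each lost play containing $x_j$. It finds the last switch digit of $c_j$ that is on, and follows the advice of the owner of that digit's window. If no digit is on, it plays move 0.

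All digits depend only on $c_j\bmod b_0$, so $b_0$ states per box suffice. In the analysis we treat the counters as integers.

We consider only critical plays and indices in $J$; other plays do not change these counters. The value of a counter *in* a play is its value before the update.

For $0\le h\le H$, an *$h$-block* is a maximal set of integers $c\ge 0$ with a common value of $\lfloor c/b_h\rfloor$. On an $h$-block the digits $1,\dots,h$ are constant, and every later digit takes all its values equally often. An *$h$-interval* is a set of at least $b_h/n$ consecutive critical plays during which each counter stays in one $h$-block.

An index $j$ is *busy* in an $h$-interval if a wrong move is made at $x_j$ in at least $b_h/n^2$ of its plays. By (F3), every $h$-interval has a busy index. Note that the wrong moves at $x_j$ are made at pairwise different values of $c_j$.

**Proposition 4.7** *Let $j$ be busy in an $h$-interval $I$, and let $h<h'\le H$. Then $I$ contains an $h'$-interval in which digit $h'$ of $c_j$ has any prescribed value.*

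**Proof.** In $I$ the counter $c_j$ takes at least $b_h/n^2\ge2\mu_{h'}b_{h'}$ consecutive values. These include $\mu_{h'}$ consecutive complete $h'$-blocks, and one of them has the prescribed digit. Choose $b_{h'}$ consecutive plays of $I$ in which $c_j$ lies in this block.

During these plays every other counter changes its $h'$-block at most once. The changes cut the plays into at most $n$ pieces, and a longest piece is the required interval. □

We refer to this operation as *setting* digit $h'$ of $c_j$.

**Theorem 4.8** *Under CG there are fewer than $b_0$ critical plays, where $\log b_0=O(H\log H)$ and $H=O(n^4(n^3+d))$. In particular, for binary games CG is D-effective with $O(n^7\log n)$ bits per box and at most $2^{O(n^7\log n)}$ critical plays.*

**Proof.** The size estimates follow from $Q\le2\max(4n^3,d)$ and $b_0\le(4n^4H)^HQ^{2n^2}$.

Suppose that there are $b_0$ critical plays. The first $b_0$ of them form a 0-interval. Let $f^*$ be a guess whose advice is $r_j$ for all $j\in J$. We construct nested intervals, going through the stages in order. Each stage receives an interval and a busy index from the preceding one. Stage 1 receives the 0-interval and any busy index.

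In stage $s$, first set the guess $f_s$ of the received index to $f^*$. The first $s$ guesses of all counters are now constant on the current interval. Call an index *informed* if $f^*$ is among its first $s$ guesses. Call $\alpha\in Z_s$ *clean* if no guess $f\ne f^*$ among the first $s$ guesses of any counter satisfies $f(\alpha)=f^*(\alpha)$.

*Case 1: No element of $Z_s$ is clean.* Pass the current interval and any busy index to the next stage.

*Case 2: Some $\alpha\in Z_s$ is clean.* For every informed index, the owner of window $(\alpha,f^*(\alpha))$ is $f^*$. Let $h_1<\dots<h_n$ be the digits of this window. For $i=1,2,\dots$, choose a busy index $j_i$ of the current interval. If it is uninformed, stop and pass it on, together with the interval. Otherwise set digit $h_i$ of $c_{j_i}$ to 0.

We claim that none of $j_1,\dots,j_i$ is busy in the resulting $h_i$-interval. Let $l\le i$. Throughout the current $h_i$-block of $c_{j_l}$, digit $h_l$ is on, and all digits from $h_l$ to $h_i$ lie in a window owned by $f^*$. So the box plays its right move unless some switch digit after $h_i$ equals 0. The number of values in the block for which this happens is at most

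$$H\cdot\frac{b_{h_i}}{2n^2H}<\frac{b_{h_i}}{n^2}.$$

This proves the claim. A busy index always exists and there are at most $n$ indices, so the process stops, at an uninformed index, before the digits of the window run out.

It remains to count the stages of each kind. The index received by stage 1 is informed from stage 1 on. An index found in Case 2 is uninformed in that stage and informed in all later ones. All these indices are therefore distinct, and Case 2 occurs at most $n-1$ times.

In the final interval the counters carry at most $2n^2$ guesses altogether. Each guess other than $f^*$ agrees with $f^*$ in at most $n-1$ points. So at most $2n^2(n-1)$ elements of $Z_1\cup\dots\cup Z_{2n}$ fail to be clean. Each occurrence of Case 1 needs $2n^2$ of them, and hence Case 1 also occurs at most $n-1$ times.

There are $2n$ stages, a contradiction. □

## 5 Comments and discussion

(a) *The value of coordination.* On $\mathcal C_n(r)$ the rule LLP loses at most $2n$ plays [1]. Beyond the information allowed by (L2), it requires only one bit for each visited position: whether this is the last position of the play that still has an untried move. By Theorem 4.3, neither memory, nor shared randomness, nor knowledge of the graph can replace this bit.

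(b) *What the opponent sees.* Theorem 4.3 lets the opponent see the current strategy. For deterministic rules this is no restriction. The assumption can also be dropped for randomized rules whose boxes do not change after a draw, since $q$ can read the whole strategy in one drawn play around the cycle. The same number of losses is then forced, with draws in between. For other randomized rules our proof needs the assumption. It also uses the absence of a global clock.

(c) *Laziness matters.* The rule rLLT of [1] draws a new move at every visited position after a loss. On $\mathcal C_n(r)$, start with all moves wrong, and let $q$ always visit all right boxes and one wrong box. The number $k$ of right boxes is then replaced by a binomial variable with parameters $k+1$ and $1/2$. To reach $n$, it must be at least $3n/4$ after each of $\lfloor n/4\rfloor$ consecutive plays. By Hoeffding's inequality, each of these events has conditional probability at most $e^{-n/8}$. So rLLT loses $2^{\Omega(n^2)}$ plays with probability tending to 1, far more than Lazy LLT.

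(d) *The deterministic exponent.* For binary games, the logarithm of the optimal deterministic number of critical plays lies between $(1-o(1))n\log n$ and $O(n^7\log n)$. We do not know whether a deterministic local rule can match Corollary 4.5.
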